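\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[toc,page,titletoc]{appendix}
\usepackage[T1]{fontenc}
\newcommand{\pr}{\ensuremath{^{\prime}}}
\renewcommand{\P}{\ensuremath{\mathbf{P}\!}}
\renewcommand{\sp}{\ensuremath{\mathrm{sp}}}
\newcommand{\rank}{\ensuremath{\mathrm{rank}}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newtheorem{propn}{Proposition}

\begin{document}
\begin{center}
\begin{Large}
{\bfseries The Degrees of Freedom That Type III Can Give}\end{Large}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
When cells are empty, the degrees of freedom (dfs) in a Type III table no longer follow the product rule of complete layouts. This paper asks which vectors of dfs can occur. For saturated models, with any crossing and nesting of factors, they are shown to be exactly the face counts of colored simplicial complexes. They therefore obey sharp inequalities, such as $\nu_{ABC}^2\leq\nu_{AB}\nu_{AC}\nu_{BC}$. For an arbitrary list of effects, the pairs in which zero df for one effect forces zero df for the other are identified. It is then shown that a hierarchical model either has such a pair or has no restriction at all: every vector of non-negative integers occurs. In particular, the model with all interactions of at most $r$ out of $f$ factors has the restrictions of the saturated model if $r\geq f-1$, and none if $r\leq f-2$.
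\end{abstract}

\vspace{.5cm}\noindent{\sc Key Words}: Empty Cells, Type III Effects, Hierarchical Models, Flag $f$-Vectors

\section{Introduction}
In a complete factorial layout, the degrees of freedom (df) of an interaction is the product of the dfs of its main effects. Type III (SAS 1978) assigns a df to every effect when cells are empty too, but the product rule is lost. For two factors its replacement is classical (see Searle 1987 on connected layouts). If $s$ filled cells occupy $a$ rows and $b$ columns and fall into $c$ connected groups, the dfs for A, B, and AB are $a-c$, $b-c$, and $s-a-b+c$. The triples that occur are those with $\nu_{AB}\leq\nu_A\nu_B$.

LaMotte (2017, 2018) formulated Type III explicitly for any list of effects and showed that its df equals the Type II df. The first of these papers places that df between the dimension of the estimable part of the ANOVA effect and the df of the effect in a complete layout. Those bounds concern one effect at a time. They do not say how the entries of one table restrict each other.

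The question here is, given the model, which vectors of dfs are produced by some pattern of empty cells. We have not found it addressed for more than two factors. Proposition \ref{heredity} determines, in every model, when one zero df forces another. Proposition \ref{saturated} answers the question for saturated models. Proposition \ref{free}, which takes most of the work, determines exactly which hierarchical models have no restrictions.

The closest earlier idea comes from algebraic statistics. Pistone and Wynn (1996) showed that the monomials that survive elimination in a term order form a hierarchical model for the design, by an argument that goes back to Macaulay (1927). Proposition \ref{retained} adapts that argument to Type III, in which each effect is adjusted for a different set of terms. The face counts that result were studied by Bj\"orner et al.\ (1987), Frankl et al.\ (1988), and Frohmader (2012). Other borrowed devices are credited where they are used.

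\bigskip\noindent\fbox{\begin{minipage}{\textwidth}\hspace{.5cm}Conventions, two quoted theorems, and a lemma on finite groups are collected in Appendix \ref{notation}.\end{minipage}}

\bigskip There are $f$ factors, numbered $1,\ldots,f$. An \emph{effect} is named by a set $S$ of factors, and containment of effects is inclusion of sets. A \emph{model} is a list $\J$ of effects that includes the intercept $\emptyset$. The members of $\J$ that do not contain $S$ form $\J_{-S}$. A \emph{design} is a finite, non-empty set of filled cells. Its \emph{df vector} lists the Type III dfs $\nu_S$ of the non-empty members of $\J$. A vector is \emph{possible} iff it is the df vector of some design. Unless stated otherwise, the numbers of levels are not fixed in advance.

\section{Type III Degrees of Freedom in a General Framework}\label{framework}
For a target effect, LaMotte (2017) partitions the dummy-variable model matrix as $X=(X_0,X_1,X_2)$. The three parts belong to the effects that do not contain the target, to the target, and to the effects that properly contain it. Let the columns of $N$ be a basis of $\sp(X_0,X_1)^\perp\cap\sp(X)$, and let $X_{2*}=X_2X_2\pr N$. The Type III sum of squares is $\bm{y}\pr(\P_X-\P_{(X_0,X_{2*})})\bm{y}$.

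Its df is found as follows. If $X_2\pr N\bm{c}=\bm{0}$, then $X\pr N\bm{c}=\bm{0}$, and so $\bm{c}=\bm{0}$. Thus $N\pr X_{2*}$ is positive definite. It follows that $X_{2*}$ has rank $\rank(X)-\rank(X_0,X_1)$ and that its span meets $\sp(X_0,X_1)$ only at $\bm{0}$. The df is therefore $\rank(X_0,X_1)-\rank(X_0)$. This is the Type II df, and so all that follows holds for Type II as well.

Repeated rows do not affect ranks, so we regard columns of $X$ as functions on the filled cells. For any set $T$ of factors, let $\V_T$ be the space of functions that depend only on the levels of the factors in $T$. Let $\W_S$ be the sum of $\V_T$ over $T\in\J_{-S}$. Then
\begin{equation}\label{df}
\nu_S=\dim(\W_S+\V_S)-\dim\W_S .
\end{equation}
In particular, $\nu_S=0$ iff $\V_S\subseteq\W_S$. That inclusion persists when more cells are emptied.

For a combination $\sigma$ of levels of the factors in $S$, let $d_\sigma$ be its dummy variable. Order these combinations lexicographically. Say that $\sigma$ is \emph{retained} iff $d_\sigma$ is not in the span of $\W_S$ and the $d_\tau$ with $\tau<\sigma$. The retained combinations mark the columns of $X_1$ that contribute to the Gram-Schmidt construction on $(X_0,X_1)$. By (\ref{df}), there are $\nu_S$ of them.

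\section{Heredity in Dummy-Variable Models}
Let $S$ and $R$ be non-empty members of $\J$, with $S$ a proper subset of $R$. Say that $S$ is a \emph{parent} of $R$ iff, for every $T\in\J_{-S}$, the set $T\cup(R\setminus S)$ is contained in some member of $\J_{-R}$. This relation depends only on the model.

Suppose that $S$ is a parent of $R$. Write a combination of levels of $R$ as $\sigma=(\sigma_S,\sigma_{R\setminus S})$, and suppose that $\sigma_S$ is not retained. Then
\[ d_{\sigma_S}=w+\sum_{\tau<\sigma_S}c_\tau d_\tau,\qquad w\in\W_S. \]
Multiply both sides, cell by cell, by $d_{\sigma_{R\setminus S}}$. The left side becomes $d_\sigma$. A function in $\V_T$ becomes one in $\V_{T\cup(R\setminus S)}$, so $w$ becomes a member of $\W_R$. Each $d_\tau$ becomes the dummy variable of $(\tau,\sigma_{R\setminus S})$, which precedes $\sigma$. Hence $\sigma$ is not retained. We have proved the following.

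\begin{propn}\label{retained}
If $S$ is a parent of $R$ and $\sigma$ is retained for $R$, then $\sigma_S$ is retained for $S$.
\end{propn}

Apply Shearer's inequality (\ref{notation}.\ref{shearer}) to the combinations retained for $R$. If $S_1,\ldots,S_m$ are parents of $R$ and each factor of $R$ lies in at least $c\geq1$ of them, then in every design
\begin{equation}\label{LW}
\nu_R^{\,c}\leq\nu_{S_1}\cdots\nu_{S_m}.
\end{equation}

Designs will often be described by naming a set of cells and saying what each factor \emph{records} about a cell. See \ref{notation}.\ref{records}. The next proof uses one sign for each effect from which information must be withheld, as in the secret-sharing scheme of Ito et al.\ (1987).

\begin{propn}\label{heredity}
Let $S$ and $R$ be distinct non-empty members of any model $\J$. Then $\nu_S=0$ implies $\nu_R=0$ in every design iff $S$ is a parent of $R$.
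\end{propn}
{\bf Proof.} Sufficiency follows from Proposition \ref{retained}. For necessity, suppose first that $S\not\subseteq R$. Let the factors of $R$ take levels $\pm1$ in all combinations, and hold the others constant. Then $\V_R$ contains all functions and $R\in\J_{-S}$, so $\nu_S=0$. The product of the levels is orthogonal to $\W_R$, so $\nu_R>0$.

Suppose next that $S\subset R$ and that, for some $T\in\J_{-S}$, no member of $\J_{-R}$ contains $T\cup(R\setminus S)$. Take as cells all vectors of signs $(\epsilon_F:F\in\J_{-R})$. Factor $i$ records $\epsilon_F$ iff $i\notin F$, except that factors in $S$ do not record $\epsilon_F$ when $F\supseteq T$. Each sign recorded by a factor in $S$ is then recorded by a factor in $T$, so $\V_S\subseteq\V_T$ and $\nu_S=0$. Every sign is recorded by a factor in $R$, because $F\supseteq T$ implies $F\not\supseteq R\setminus S$. Thus $\V_R$ contains all functions. No factor in $F$ records $\epsilon_F$, so the product of all the signs is orthogonal to $\W_R$, and $\nu_R>0$.\hfill$\Box$

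\section{Saturated Models}
Let nesting be any partial order on the factors. For a set $\alpha$ of factors, let $[\alpha]$ comprise its members and all factors within which they are nested. The \emph{saturated} model lists all $S$ with $[S]=S$. Each such $S$ is $[\alpha]$ for exactly one \emph{antichain} $\alpha$, that is, a set in which no factor is nested in another. When the factors are all crossed, every set is an antichain and $[\alpha]=\alpha$.

A \emph{colored complex} is a finite family of sets, called faces, that includes the empty set and all subsets of each face. Each vertex has one of the colors $1,\ldots,f$, and the vertices of a face have different colors. The numbers of faces with each set of colors form its \emph{flag $f$-vector}.

\begin{propn}\label{saturated}
In a saturated model, $(\nu_S)$ is possible iff some colored complex has $\nu_{[\alpha]}$ faces with color set $\alpha$ for each non-empty antichain $\alpha$, and no other non-empty faces. If the factors are crossed and factor $i$ has $a_i$ levels available, the only further condition is $\nu_{\{i\}}\leq a_i-1$ for all $i$.
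\end{propn}
{\bf Proof.} Let $\beta$ be a non-empty proper subset of an antichain $\alpha$. Any $T\in\J_{-[\beta]}$ omits some $i\in\beta$. Then $T\cup[\alpha\setminus\beta]$ is in $\J$, contains $T\cup([\alpha]\setminus[\beta])$, and also omits $i$. Hence $[\beta]$ is a parent of $[\alpha]$.

Given a design, take as vertices of color $i$ the combinations retained for $[\{i\}]$. For each $\sigma$ retained for $[\alpha]$, take $\{\sigma_{[\{i\}]}:i\in\alpha\}$ as a face. This face determines $\sigma$. By Proposition \ref{retained}, its members are vertices and its subsets are faces. This is the required complex.

Conversely, given the complex, number the vertices of each color $1,2,\ldots$. Make one cell for each face, the empty face included. In it, factor $i$ has as its level the number of the vertex of color $i$, or 0 if there is none. Let $m_\phi$ be the indicator of the faces that contain the face $\phi$, and let $\alpha(\phi)$ be the color set of $\phi$. The $m_\phi$ are linearly independent, because their matrix is triangular with unit diagonal when faces are ordered by size.

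The space $\V_T$ is spanned by the constant and the products of indicators of non-zero levels of distinct factors in $T$. Each such product is either some $m_\phi$ or zero on the design. Hence $\{m_\phi:\alpha(\phi)\subseteq T\}$ is a basis of $\V_T$. By (\ref{df}), $\nu_S$ counts the faces for which $\alpha(\phi)$ lies in $S$ and in no member of $\J_{-S}$. Those are the faces with $[\alpha(\phi)]=S$.

For crossed factors this design uses $\nu_{\{i\}}+1$ levels of factor $i$. No design can use fewer, since $\W_{\{i\}}$ contains the constants.\hfill$\Box$

\vspace{.3cm}With crossed factors, then, the possible df vectors are precisely the flag $f$-vectors. Every non-empty proper subset of $R$ is a parent of $R$, so (\ref{LW}) holds for all such subsets. Complete layouts attain equality when each factor is covered exactly $c$ times. Frohmader's (2012) characterization for three colors becomes a complete numerical test for three-factor tables. For any $f$, the totals of the dfs over effects of each order are exactly the face vectors of $f$-colorable complexes, which Frankl et al.\ (1988) characterized.

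Omitting only the $f$-factor interaction changes no other $\W_S$. The possible vectors for that model are the same ones with the last entry deleted.

\section{Hierarchical Models}
A model is \emph{hierarchical} iff it includes all $f\geq2$ main effects and every subset of each of its members. In such a model, a non-empty proper subset $S$ of $R$ is a parent of $R$ iff $T\cup(R\setminus S)\in\J$ for all $T\in\J_{-S}$. In that case $\{k\}$ is a parent of $\{i,k\}$ for all $k\in S$ and $i\in R\setminus S$. Thus the model has no parents iff it satisfies the following condition.

\begin{quote}
(N) For each ordered pair of distinct factors $i,k$ with $\{i,k\}\in\J$, there is a $T\in\J$ such that $k\notin T$ and $T\cup\{i\}\notin\J$.
\end{quote}

\begin{propn}\label{free}
In a hierarchical model, every vector of non-negative integers is possible iff (N) holds.
\end{propn}

For the model of all effects with at most $r$ factors, (N) holds when $r\leq f-2$: take for $T$ any $r$ factors other than $i$ and $k$. The cases $r\geq f-1$ were settled in the previous section.

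Necessity of (N) follows from Proposition \ref{heredity}. The rest of this section proves sufficiency. We first reduce the problem to one effect, then construct designs in two situations, and finally show that (N) leaves no other.

Consider the union of two designs that have no level of any factor in common. For $T\neq\emptyset$, its $\V_T$ is the direct sum of the spaces for the two parts. The same holds for $\W_S$ when $S\neq\emptyset$, because $\J_{-S}$ includes a main effect. So df vectors add. A single cell gives the zero vector. It is therefore enough to obtain, for each non-empty $R\in\J$, the vector with $\nu_R=1$ and all other entries 0. For $R=\{i\}$, two cells that differ only in factor $i$ will do.

Fix $R\in\J$ with $|R|\geq2$. Call the maximal members of $\J_{-R}$ \emph{facets}, and denote the set of them by $\F$. For each $l\in R$ choose a facet $F_l\supseteq R\setminus\{l\}$. Note that $l\notin F_l$. Say that a design \emph{isolates} $R$ iff
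\begin{enumerate}[(a)]
\item the levels of the factors in $R$ determine the cell;
\item some $h\neq0$ is orthogonal to $\V_F$ for all $F\in\F$; and
\item $\V_S\subseteq\W_S$ for every non-empty proper subset $S$ of $R$.
\end{enumerate}
Such a design is all that is needed. By (a), $\nu_S=0$ for $S\not\subseteq R$, and (c) covers the other $S\neq R$. Choose $h$ in (b) with minimal support, and empty the cells outside that support. The zero dfs persist. Now $\W_R^\perp$ has dimension 1, so $\nu_R=1$.

The next proposition allows most facets to be ignored.

\begin{propn}\label{extend}
Let $\G\subseteq\F$. Suppose that a design satisfies (a), satisfies (b) with $\G$ in place of $\F$, and has
\begin{equation}\label{cprime}
\V_S\subseteq\sum\{\V_F:F\in\G,\ F\not\supseteq S\}
\end{equation}
for every non-empty proper subset $S$ of $R$. Then some design isolates $R$.
\end{propn}
{\bf Proof.} Replace each cell by copies indexed by the sign vectors $\epsilon=(\epsilon_F:F\in\F\setminus\G)$. Let each factor record its former level and all $\epsilon_F$ for which it is not in $F$. All of $\epsilon$ is recorded by $R$, so (a) holds. All of $\epsilon$ is also recorded by each member of $\G$, since no facet lies in another. For $F\in\G$, then, the new $\V_F$ is the old one tensored with all functions of $\epsilon$. Hence (\ref{cprime}) persists, and it gives (c). The product of $h$ and all the $\epsilon_F$ satisfies (b).\hfill$\Box$

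\begin{propn}\label{explicit}
Suppose that there are $k\in R$ and $q\notin R$ such that
\begin{enumerate}[(i)]
\item $q\notin F_l$ for all $l\in R\setminus\{k\}$; and
\item for each $i\in R\setminus\{k\}$, some facet contains $q$ but neither $i$ nor $k$.
\end{enumerate}
Then some design isolates $R$.
\end{propn}
{\bf Proof.} Consider the sets $R\setminus G$ for facets $G$ that contain $q$ but not $k$. Let $Y_1,\ldots,Y_m$ be the distinct maximal ones, and choose such facets $G_j$ with $Y_j=R\setminus G_j$. The $Y_j$ all contain $k$. By (ii) they cover $R$, and each has at least two members. Since $G_j\not\subseteq F_k$, each $G_j$ contains a factor outside $R\cup F_k$. We apply Proposition \ref{extend} with $\G$ comprising the $F_l$ and the $G_j$. See \ref{notation}.\ref{odd} for the use of pairs and odd functions.

\vspace{.2cm}\emph{Case 1: every $Y_j$ has two members.} Take $|R|$ labeled tokens. A cell consists of an assignment of the tokens to the factors of $R$, one to each, and two signs $u_c$ and $w_c$ for each token $c$. Each factor in $R$ records its token and that token's two signs. Factor $q$ records the vector $(u_c)$. Every factor outside $R\cup F_k$ records the vector $(w_c)$. Condition (a) is clear.

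For $Y_j=\{k,i\}$, let $t_i$ exchange the tokens of $k$ and $i$. The facet $G_j$ records all the signs and the tokens of the other factors, so its classes are the pairs of $t_i$. Let $h$ be the sign of the assignment, as a permutation, times $\prod_c u_cw_c$. It is odd under $t_i$. For $l\neq k$, $F_l$ does not record the $u$ sign of $l$'s token, by (i). Also, $F_k$ does not record the $w$ sign of $k$'s token. So $h$ is orthogonal to $\V_F$ for all $F\in\G$.

For a non-empty proper subset $S$ of $R$, choose $i$ so that exactly one of $k$ and $i$ is in $S$, and call that one $l$. For $\varphi\in\V_S$, write $\varphi=(\varphi+\varphi\circ t_i)-\varphi\circ t_i$. The first term is in $\V_{G_j}$, where $Y_j=\{k,i\}$. The second is in $\V_{R\setminus\{l\}}\subseteq\V_{F_l}$. Neither facet contains $l$, and (\ref{cprime}) follows.

\vspace{.2cm}\emph{Case 2: $|Y_1|\geq3$, after renumbering.} A \emph{state} $\omega$ consists of bits $e_1,\ldots,e_m$, bits $z_l$ for $l\in R$, and two bits $b$ and $b'$. If $q\notin F_k$, omit $b$ and $b'$ throughout. Let $\theta_j$ be a permutation, with a single cycle, of the bit vectors on $Y_j$ that have even sum.

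Define an involution $\tau_j$ of the states as follows. It flips $e_j$. If $(z_l:l\in Y_j)$ has even sum, it applies $\theta_j$ to that vector when $e_j$ was 1, and $\theta_j^{-1}$ when $e_j$ was 0. If the sum is odd, it leaves $z$ alone. In addition, $\tau_1$ exchanges $b$ and $b'$. Let $\Gamma=\gen{t_1,\ldots,t_m}$ be the group that \ref{notation}.\ref{group} provides for $\tau_1,\ldots,\tau_m$. It acts on the states, and it acts on the parts $(e,z)$ and $(b,b')$ separately.

The cells are the pairs $(g,\omega)$ with $g\in\Gamma$. Let $t_j$ send $(g,\omega)$ to $(t_jg,t_j\omega)$, which leaves $g^{-1}\omega$ unchanged. The factors record the following.
\begin{itemize}
\item Each $l\in R$ records $z_l$, the $e_j$ with $l\in Y_j$, and the coset $\gen{t_j:l\notin Y_j}\,g$.
\item Factor $k$ also records $b$, and the other factors in $Y_1$ record $b'$.
\item Factor $q$ records the $(e,z)$ part of $g^{-1}\omega$.
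\item Every factor outside $R\cup F_k$ records the $(b,b')$ part of $g^{-1}\omega$.
\end{itemize}

Each $Y_j$ meets every $R\setminus\{l\}$, and so does $Y_1\setminus\{k\}$. By (\ref{intersection}), $R\setminus\{l\}$ therefore determines $g$, $e$, and $b'$. This gives (a). It also shows that the classes of the facets in $\G$ are pairs, as follows.
\begin{itemize}
\item For $l\neq k$, the pairs of $F_l$ are those of flipping $z_l$, by (i).
\item The pairs of $F_k$ are those of flipping $b$ if $q\in F_k$, since $q$ then supplies $z_k$. They are those of flipping $z_k$ if $q\notin F_k$.
\item The pairs of $G_j$ are those of $t_j$. Everything $G_j$ records is invariant under $t_j$. It determines $g^{-1}\omega$, and by (\ref{intersection}) it determines $g$ up to $\gen{t_{j'}:Y_{j'}\subseteq Y_j}=\gen{t_j}$.
\end{itemize}
Let $h$ be $-1$ raised to the sum of all the bits of $\omega$. It is odd under each of these involutions, as (b) requires.

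We need one more observation. If a function $u$ is odd under $t_j$ and under flipping $z_l$ for some $l\in Y_j$, then it is odd under flipping $z_i$ for every $i\in Y_j$. To see this, start from a cell with even sum on $Y_j$. Flip $z_l$, apply $t_j$, flip $z_l$, and apply $t_j$. The net result is to apply $\theta_j$ or $\theta_j^{-1}$ and change nothing else. Thus, with all else fixed, $u$ is constant on the even vectors, and it takes the opposite value on the odd ones.

Now let $u$ be orthogonal to the right side of (\ref{cprime}). We show that $u\perp\V_S$. Suppose that $S$ contains some $l\neq k$, and take $Y_j\ni l$. Neither $F_l$ nor $G_j$ contains $S$, so by the observation $u$ is odd under flipping $z_k$. If $k\notin S$, that flip preserves the levels of $S$, and $u\perp\V_S$. If $k\in S$, then no $G_j$ contains $S$, and by the observation $u$ is odd under flipping any $z_i$. Taking $i\in R\setminus S$ gives $u\perp\V_S$ again.

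There remains $S=\{k\}$. If $q\notin F_k$, then $u$ is odd under flipping $z_k$, and the argument just given applies. If $q\in F_k$, then $u$ is odd under $t_1$ and under flipping $b$. Hence it is odd under flipping $b'$, which preserves the level of $k$. This proves (\ref{cprime}).\hfill$\Box$

\vspace{.3cm}For a non-empty proper subset $S$ of $R$, let $\A_S$ be the set of facets that do not contain $S$. Call $S$ \emph{critical} iff every maximal member of $\J_{-S}$ is a facet, so that the maximal members are those of $\A_S$. The next construction uses the connected sum of edge-colored graphs, which is familiar in combinatorial topology (Ferri et al.\ 1986).

\begin{propn}\label{surgery}
Suppose that, for every critical $S$, $\A_S$ has at least three members and no factor is common to all of them. Then some design isolates $R$.
\end{propn}
{\bf Proof.} \emph{A first design.} Let $p$ be a large integer. For each critical $S$, let $n=|\A_S|$, number the members of $\A_S$ modulo $n$, and let the facets act on the integers modulo $np$. The $a$-th member of $\A_S$ exchanges $x$ and $x+1$ for all $x\equiv a\pmod n$. Facets not in $\A_S$ act trivially. Together the members of $\A_S$ act transitively. A set of facets that omits one of them acts in the same way on each of $p$ blocks of $n$ consecutive integers, so it generates a group of order at most $n!$.

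Let $\tau_F$ be the action of $F$ on all these sets at once, and let $\Gamma=\gen{t_F:F\in\F}$ be the group provided by \ref{notation}.\ref{group}. For critical $S$, the subgroup $\Gamma_S=\gen{t_F:F\in\A_S}$ has order at least $p$. There is a constant $K$, not depending on $p$, that bounds the order of the subgroup generated by any set of facets that contains no critical $\A_S$. By hypothesis, $K$ bounds the orders of all $\gen{t_F,t_{F'}}$ and of all $\gen{t_F:v\in F}$.

Form the graph on $\Gamma$ in which an \emph{$F$-edge} joins $g$ and $t_Fg$. Every edge joins vertices of opposite sign. Take the vertices as cells, and let factor $v$ record the coset $\gen{t_F:v\in F}\,g$. Cells that share a level are within distance $K$ in the graph. By (\ref{intersection}), the classes of any set $T$ of factors are the cosets of $\gen{t_F:T\subseteq F}$. In particular,
\begin{quote}
($*$) the classes of $R$ are single cells, and if $T$ lies in exactly one facet $F$, then its classes are the $F$-edges.
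\end{quote}

\emph{Joining the components.} For critical $S$, the components of the graph of $\A_S$-edges are the cosets $Z_1,\ldots,Z_M$ of $\Gamma_S$. For every such $S$ and coset $Z_a$, choose one vertex of each sign in $Z_a$, so that all the chosen vertices are more than $3K$ apart.

Haxell's theorem (\ref{notation}.\ref{haxell}) shows that this can be done. Apply it to the pairs $(S,g)$, calling two of them adjacent when their vertices are within distance $3K$, and grouping them by $S$, coset, and sign. The degrees are bounded independently of $p$, while each group has at least $p/2$ members.

For each critical $S$ and each $a<M$, \emph{fuse} the chosen positive vertex $x$ of $Z_a$ with the chosen negative vertex $x'$ of $Z_{a+1}$. This means deleting $x$ and $x'$, joining $t_Fx$ to $t_Fx'$ by a new $F$-edge for every $F$, and, for every factor, merging its level at $x$ with its level at $x'$. For each $F$, the $F$-edges still match all the remaining cells in pairs of opposite sign. No level of the first design occurs at two deleted vertices, so levels are merged only two at a time.

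Property ($*$) survives. Suppose that cells $g$ and $g'$ now agree on a factor on which they did not agree before. Then they lie within distance $K$ of fused vertices $x$ and $x'$, respectively, and $g$ is that close to no other deleted vertex. They agreed on no factor before, since otherwise $x$ and $x'$ would be within distance $3K$. So if they now agree on all of $T$, then $g$ was in the $T$-class of $x$ and $g'$ was in the $T$-class of $x'$. For $T=R$ this is impossible, because $x$ has been deleted. If $T$ lies in the single facet $F$, it means that $g=t_Fx$ and $g'=t_Fx'$. These are the ends of a new $F$-edge, and they do agree on $T$.

For critical $S$, the $\A_S$-edges now connect all the cells. To see this, note that two neighbors $t_Fx$ and $t_{F'}x$ of a deleted vertex $x$ are joined by the rest of the cycle $\gen{t_F,t_{F'}}\,x$. That cycle has length at most $K$, so it contains no other deleted vertex. Paths in $Z_a$ can thus be routed around the deleted vertices, and what remains of $Z_a$ is connected. New edges join it to $Z_{a+1}$.

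\emph{Verification.} Let $h$ be the sign. By ($*$), conditions (a) and (b) hold. Let $S$ be a non-empty proper subset of $R$. If $S$ is critical, any $u\perp\W_S$ changes sign across every $\A_S$-edge, so $u$ is a multiple of $h$. Since $S$ lies in some facet, $u\perp\V_S$.

If $S$ is not critical, some maximal member $T$ of $\J_{-S}$ is not a facet. Let $F$ be a facet that contains $T$. For any $v\in F\setminus T$, maximality of $T$ gives $T\cup\{v\}\supseteq S$, so $S\setminus T=\{v\}$. Hence $F=T\cup S$ is the only facet that contains $T$. By ($*$), $\V_S\subseteq\V_F=\V_T\subseteq\W_S$. This proves (c).\hfill$\Box$

\vspace{.3cm}\noindent{\bf Proof of Proposition \ref{free}.} Assume (N). It remains to show that Proposition \ref{explicit} applies whenever Proposition \ref{surgery} does not. Let $S$ be a critical set that violates the hypothesis of Proposition \ref{surgery}, and take $k\in S$. Note that $F_l\in\A_S$ for every $l\in S$.

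Suppose that a factor $q$ lies in every member of $\A_S$. Then $q\neq k$, and $T\cup\{q\}\in\J$ for every $T\in\J$ with $k\notin T$. By (N), $\{q,k\}\notin\J$. So $q\notin R$, and no facet contains both $q$ and $k$, which gives (i). For $i\in R\setminus\{k\}$, (N) provides $T\in\J$ with $k\notin T$ and $T\cup\{i\}\notin\J$. A facet that contains $T\cup\{q\}$ contains neither $i$ nor $k$, which gives (ii).

Otherwise $\A_S$ consists of $F_k$ and one other facet $P$, disjoint from $F_k$. Then $S=\{k\}$, because a second factor $l\in S$ would give $P=F_l$, and $F_l$ and $F_k$ both contain $R\setminus S$. It follows that $P\cap R=\emptyset$, so any $q\in P$ satisfies (ii). If $|R|=2$, there is only one $l\neq k$, and any $q\in P\setminus F_l$ satisfies (i). If $|R|\geq3$, each $F_l\setminus\{k\}$ with $l\neq k$ lies in a member of $\A_S$ and meets $R$, so it lies in $F_k$. Then every $q\in P$ satisfies (i).\hfill$\Box$

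\section{Illustration}
LaMotte (2017) considers a $3\times3$ layout with its diagonal empty, for which the dfs of A, B, and AB are 2, 2, and 1. The corresponding complex has two vertices of each color and one edge. The proof of Proposition \ref{saturated} turns it into the cells 00, 10, 20, 01, 02, and 11. These form a different pattern with the same dfs.

For three crossed factors, list the dfs in the order A, B, C, AB, AC, BC, ABC. The vector $(3,3,3,4,4,4,8)$ is possible: take a complete $3\times3\times3$ layout and add the cells 300, 030, and 003. The vector $(3,3,3,4,4,4,9)$ is not, since $9^2>4^3$.

The inequalities (\ref{LW}) are not sufficient. The vector $(2,2,2,3,3,3,5)$ satisfies all of them. A complex with these counts would lack one of the four edges for each pair of colors. Each missing edge excludes two of the eight potential triangles, and the three together exclude at least four. So ABC can have at most 4 df.

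Return to the six off-diagonal cells, and add a third factor with $C\equiv A+B\pmod 3$. The model (1), A, B, C, AB satisfies (N). The classes of any two of A, B, and C are pairs that link the six cells in one cycle. The sum of any two of $\V_A$, $\V_B$, and $\V_C$ is therefore the same 5-dimensional space. The dfs are 0, 0, 0, and 1: an interaction has a df while no main effect does.

Finally, models that have parents and are not saturated can have restrictions that no pair of effects reveals. Take the hierarchical model with maximal effects ABC, ABD, CD, and ADE. Neither C nor BC is a parent of ABC, because BE and ACD are omitted. By Proposition \ref{heredity}, each of $\nu_C=0$ and $\nu_{BC}=0$ is compatible with $\nu_{ABC}>0$. But suppose that both hold. The first says that $\V_C\subseteq\V_{ABD}+\V_{ADE}$, and multiplying by functions in $\V_{AD}$ shows that $\V_{ACD}\subseteq\W_{ABC}$. The second says that
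\[ \V_{BC}\subseteq\V_{AC}+\V_{ABD}+\V_{CD}+\V_{ADE}. \]
Multiplying by functions in $\V_A$ then gives $\V_{ABC}\subseteq\W_{ABC}$, so $\nu_{ABC}=0$.

\section{Concluding Comments}
Marginality (Nelder 1977) is a rule about which terms to put in a model. One might expect a Type III table to respect a similar rule, so that an interaction could have dfs only when its main effects do. The results here show how far that is true. In saturated models it is true, and it is a small part of a complete description by face counts. A reported table that fails that description cannot have come from any pattern of empty cells, with Type III defined as in Section \ref{framework}. In a hierarchical model that satisfies (N), nothing of the kind remains. With four or more factors, for example, the model of main effects and all two-factor interactions can show any dfs whatever.

Some matters are not settled here. For models that have parents and are not covered by Proposition \ref{saturated} or the remark after it, Proposition \ref{retained} gives necessary conditions, and the last example shows that more may be needed. The designs behind Proposition \ref{free} can be very large, and we have not determined how few levels suffice. For four or more crossed factors, Proposition \ref{saturated} gives a finite search rather than a formula. Related recognition problems for flag $f$-vectors are at least as hard as factoring integers (arXiv:2612.21494).

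\begin{appendix}
\section{Notation and Background}\label{notation}
\begin{enumerate}
\item We write iff for ``if and only if,'' $\sp(X)$ for the column space of $X$, and $\P_X$ for the orthogonal projection matrix onto it. Functions on a design have the ordinary inner product. Angle brackets denote the subgroup generated by the elements listed.

\item\label{records} The level of a factor at a cell is the list of all the quantities that it \emph{records}. A factor that records nothing is constant. A set of factors records whatever any of its members records. The \emph{classes} of a set $T$ of factors are the maximal sets of cells that agree on all factors in $T$. Thus $\V_T$ comprises the functions that are constant on these classes.

\item\label{odd} The \emph{pairs} of a fixed-point-free involution $t$ of the cells are the sets $\{x,tx\}$. A function $u$ is \emph{odd} under $t$ iff $u\circ t=-u$. If $t$ preserves the levels of $T$ and $u$ is odd under $t$, then $u\perp\V_T$. If the classes of $T$ are exactly the pairs of $t$, then $u\perp\V_T$ iff $u$ is odd under $t$.

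\item\label{shearer} Shearer's inequality (Chung et al.\ 1986), which extends that of Loomis and Whitney (1949), is as follows. Let $L$ be a finite set of tuples indexed by $R$, and let $L_S$ be its projection on $S\subseteq R$. If each member of $R$ lies in at least $c\geq1$ of $S_1,\ldots,S_m$, then $|L|^c\leq\prod_j|L_{S_j}|$.

\item\label{haxell} Haxell (2001) proved the following. Suppose that a finite graph has all degrees at most $\Delta$, with $\Delta\geq1$, and that its vertices are partitioned into groups of size at least $2\Delta$. Then one vertex can be chosen from each group so that no two of those chosen are adjacent.

\item\label{group} Let $\tau_1,\ldots,\tau_m$ generate a finite group $H$, with $\tau_j^2=1$. Then there is a finite group $\Gamma$, generated by involutions $t_1,\ldots,t_m$, with these properties. There is a homomorphism onto $H$ that sends $t_j$ to $\tau_j$, and a homomorphism, the \emph{sign}, that sends every $t_j$ to $-1$. For all $A,B\subseteq\{1,\ldots,m\}$,
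\begin{equation}\label{intersection}
\gen{t_j:j\in A}\cap\gen{t_j:j\in B}=\gen{t_j:j\in A\cap B}.
\end{equation}
If $\gen{\tau_j:j\in A}$ has order $n$, then $\gen{t_j:j\in A}$ has order between $n$ and $(2n)^{2^m}$.

To construct $\Gamma$, take a product of copies of $H\times\{\pm1\}$, one for each $C\subseteq\{1,\ldots,m\}$. Let $t_j$ have entry $(\tau_j,-1)$ in the copies with $j\in C$ and the identity in the others. The copy for the whole index set gives the two homomorphisms, and the bounds on order are immediate. The homomorphism $(g_C)\mapsto(g_{A\cap C})$ fixes $t_j$ for $j\in A$ and sends the other generators to 1. It fixes any element of the left side of (\ref{intersection}). Applied to a word for that element in the generators indexed by $B$, it gives a word in those indexed by $A\cap B$. Groups with such maps are called retractable, and this use of them follows Auinger et al.\ (2022).
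\end{enumerate}
\end{appendix}

\section{Bibliography}
\begin{itemize}\setlength{\topsep}{0cm}\setlength{\labelsep}{0cm}
\setlength{\itemsep}{0cm}\setlength{\parsep}{0cm}
\setlength{\parskip}{0cm}\setlength{\itemindent}{-1cm}
\item[] arXiv:2612.21494 (2026). Hardness of deciding flag $f$-vectors of balanced polytopes. Preprint.
\item[] Auinger, K., Bitterlich, J., Otto, M. (2022). Finite approximation of free groups I: the $F$-inverse cover problem. arXiv:2208.03273.
\item[] Bj\"orner, A., Frankl, P., Stanley, R. (1987). The number of faces of balanced Cohen-Macaulay complexes and a generalized Macaulay theorem. Combinatorica 7: 23-34.
\item[] Chung, F. R. K., Graham, R. L., Frankl, P., Shearer, J. B. (1986). Some intersection theorems for ordered sets and graphs. Journal of Combinatorial Theory, Series A 43: 23-37.
\item[] Ferri, M., Gagliardi, C., Grasselli, L. (1986). A graph-theoretical representation of PL-manifolds: a survey on crystallizations. Aequationes Mathematicae 31: 121-141.
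\item[] Frankl, P., F\"uredi, Z., Kalai, G. (1988). Shadows of colored complexes. Mathematica Scandinavica 63: 169-178.
\item[] Frohmader, A. (2012). Flag $f$-vectors of three-colored complexes. Electronic Journal of Combinatorics 19(1): P13.
\item[] Haxell, P. E. (2001). A note on vertex list colouring. Combinatorics, Probability and Computing 10: 345-347.
\item[] Ito, M., Saito, A., Nishizeki, T. (1987). Secret sharing scheme realizing general access structure. Proceedings of IEEE Globecom '87: 99-102.
\item[] LaMotte, L. R. (2017). Deconstructing Type III. arXiv:1708.06483.
\item[] LaMotte, L. R. (2018). A formula for Type III sums of squares. arXiv:1804.00545.
\item[] Loomis, L. H., Whitney, H. (1949). An inequality related to the isoperimetric inequality. Bulletin of the American Mathematical Society 55: 961-962.
\item[] Macaulay, F. S. (1927). Some properties of enumeration in the theory of modular systems. Proceedings of the London Mathematical Society 26: 531-555.
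\item[] Nelder, J. A. (1977). A reformulation of linear models. Journal of the Royal Statistical Society, Series A 140: 48-77.
\item[] Pistone, G., Wynn, H. P. (1996). Generalised confounding with Gr\"obner bases. Biometrika 83: 653-666.
\item[] SAS Institute Inc. (1978). Tests of hypotheses in fixed-effects linear models. Technical Report R-101, Cary, NC.
\item[] Searle, S. R. (1987). Linear Models for Unbalanced Data. John Wiley \& Sons, New York.
\end{itemize}

\end{document}
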